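\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\DeclareMathOperator{\IM}{Im}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\erfc}{erfc}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\norm}[1]{\Vert#1\Vert}

\begin{document}

\title[Weakly coupled $H$--selfadjoint random matrices]
{On the loss of real spectrum in weakly coupled $H$--selfadjoint random matrices with many negative squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Wigner matrix of size $N$ is coupled, in an $H$--selfadjoint way, to a hermitian matrix $A$ of size $\kappa=O(N)$. The coupling has i.i.d.\ entries of the order of the level spacing, and all moments are assumed finite. If the spectrum of $A$ converges locally at a point of the bulk, with a tail condition, then the eigenvalues near that point have a universal limit. We compute the density of its real points of each type and, for complex entries, the density of its nonreal points. For two complex Wigner blocks this gives the limiting mean proportion of nonreal eigenvalues in terms of the error function. For $\kappa=1$ and complex entries the eigenvalue of nonpositive type converges in law to the position of a planar Brownian motion stopped on the real line.
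\end{abstract}

\maketitle

\section*{Introduction}

This paper concerns the way in which the eigenvalues of an $H$--selfadjoint random matrix leave the real line. Let
\begin{equation}\label{X}
H=\begin{bmatrix}-I_\kappa&0\\0&I_N\end{bmatrix},\qquad
X=\begin{bmatrix}A&-B^*\\ B&C\end{bmatrix},\qquad A=A^*,\quad C=C^*,
\end{equation}
so that $X$ is selfadjoint for the form $[u,v]=v^*Hu$. An eigenvalue in $\Comp^+\cup\Real$ is \emph{of nonpositive type} if it has an eigenvector with $[v,v]\le0$. The remaining real eigenvalues are \emph{of positive type}. By Pontryagin's theorem there are $\kappa$ eigenvalues of nonpositive type, suitably counted \cite{GLR}. For $B=0$ they are the eigenvalues of $A$. As the coupling $B$ grows, they can collide with eigenvalues of positive type and form nonreal pairs.

Wojtylak \cite{W} treated the case $\kappa=1$, see also \cite{PW}. He proved that the eigenvalue of nonpositive type converges to the generalized zero of nonpositive type of a deterministic $\mathcal N_1$--function. When $HX$ is a Wigner matrix this limit is nonreal. In another example he observed numerically that the canonical form of $(X,H)$ keeps changing with $N$. This raises the question how likely an eigenvalue of nonpositive type is to stay real, and where it goes otherwise. We study this question for a Wigner matrix $C$ and any number $\kappa=O(N)$ of negative squares.

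The answer is nontrivial when the entries of $B$ are comparable with the level spacing of $C$. We therefore take $B$ with i.i.d.\ entries of variance one and $C=(N/s)W_N$, where $s>0$ is fixed and $W_N$ is a real or complex Wigner matrix with limiting spectrum $[-2,2]$. Near the point $NE/s$, where $|E|<2$, the eigenvalues of $C$ have density $\Gamma/\pi$, with $\Gamma=\frac s2\sqrt{4-E^2}$. Suppose that the eigenvalues of $A$, seen from this point and shifted by $-sE/2$, converge to a finite or infinite configuration $\alpha$; the precise assumptions are (R0)--(R3) below. Put
\begin{equation}\label{VJ}
V_\alpha(x,r)=\sum_{a\in\alpha}\frac{|g_a|^2}{(a-x)^2+r^2},\qquad
J_\alpha(x+\ii y)=\int_{|y-\Gamma|}^{y+\Gamma}\Ex\big(1-V_\alpha(x,r)\big)_+\,r\,dr,
\end{equation}
where the $g_a$ are independent standard Gaussian variables, real or complex like the entries of $X$. In Theorem \ref{local} we show that the eigenvalues of $X$ near this point converge to a process which does not depend on the laws of the entries. Its real points of nonpositive and of positive type have the densities
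$$
\frac\Gamma\pi\,\Ex\big(V_\alpha(x,\Gamma)-1\big)_+\qquad\text{and}\qquad
\frac\Gamma\pi\,\Ex\big(1-V_\alpha(x,\Gamma)\big)_+ .
$$
For complex entries its points in $\Comp^+$ have the density $\frac1{2\pi}\Delta J_\alpha$. For real entries we have no closed formula for this last density.

Theorem \ref{global} gives, in both symmetry classes, the leading order of the expected number of nonreal eigenvalues when $\kappa$ is proportional to $N$ and $A$ has stationary local statistics. If $A$ and $C$ are both complex Wigner matrices, with local densities $\Gamma_-/\pi$ and $\Gamma_+/\pi$, then the mean number of nonreal eigenvalues per unit length is
$$
\frac1\pi\int_{|\Gamma_+-\Gamma_-|}^{\Gamma_++\Gamma_-}\erf(u)\,du,
$$
see Theorem \ref{two}. For $\kappa=1$ and complex entries the formulas describe a planar Brownian motion, started at the point predicted by the equation of \cite{W} and stopped on the real line (Theorem \ref{fixed}).

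The closest earlier work is the recent preprint \cite{V}, which uses the same scaling to model vortex stability. There $C$ belongs to the GOE or GUE, $B$ is Gaussian, and the stability of one or several negative modes is studied, including degenerate ones. We claim no priority for formulas it contains for Gaussian matrices and fixed $\kappa$, in particular for the stability probability of one mode. Our contribution is the universality, the passage to unbounded $\kappa$, and the formulas for a general configuration $\alpha$. For strong coupling the limiting density was derived diagrammatically in \cite{FR}. For complex Gaussian blocks the joint eigenvalue density is found in \cite{KVZ}. The proportion of nonreal eigenvalues in related $\mathcal{PT}$--symmetric models was computed numerically in \cite{BS}. Our scaling is the indefinite counterpart of the weak non-hermiticity of \cite{FKS,FS}.

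The proofs replace the deterministic function of \cite{W} by a random, matrix valued one. Scalar functions of this kind were studied in \cite{AW,NV}. Their relation to the circular ensembles goes back to scattering theory \cite{Br}, and the Gaussian amplitudes in $V_\alpha$ appear for rank one perturbations in \cite{Bo}. Lemma \ref{haar} is a form of the Haagerup--Larsen formula \cite{HL} which is exact in finite dimension. Its proof starts from the fixed point count of Dedieu and Shub \cite{DS}, and another expression for the underlying eigenvalue density was given in \cite{WF}.

\section{Random Nevanlinna functions}

We treat the \emph{real case} and the \emph{complex case} together. A standard Gaussian variable is real in the first case and rotation invariant complex in the second, with $\Ex|g|^2=1$. A Nevanlinna function is a scalar or matrix valued holomorphic function on $\Comp^+$ with nonnegative imaginary part. Convergence of holomorphic functions is always locally uniform, and $c$ denotes constants which may change from line to line. A \emph{configuration} is a multiset $\alpha\subset\Real$ with $\norm\alpha:=\sum_{a\in\alpha}(1+a^2)^{-1}<\infty$.

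Fix $\Gamma>0$ and a finite $\kappa$. Let $(t_j)$ be the \emph{sine process}, that is, the bulk limit of the GOE or of the GUE, scaled to have intensity $\Gamma/\pi$. It is stationary and has no multiple points. Let $b_j$ be independent standard Gaussian rows of length $\kappa$, independent of $(t_j)$. We define
\begin{equation}\label{fF}
f(z)=\ii\Gamma+\lim_{y\to\infty}\sum_j\Big(\frac1{t_j-z}-\frac1{t_j-\ii y}\Big),\qquad
F(z)=f(z)I+\sum_j\frac{b_j^*b_j-I}{t_j-z}.
\end{equation}
The limit exists in probability by the next lemma, whose hypotheses are verified in the proof of Proposition \ref{inv}. Both functions are meromorphic in $\Comp$, and $\IM F$ is almost surely positive definite on $\Comp^+$.

\begin{lem}\label{crit}
Let $f_n$ be random Nevanlinna functions whose representing measures are point processes $(t_j^n)$ converging in law to the sine process. Assume that
$\limsup_n\Ex|f_n(\ii y)-\ii\Gamma|^2\le cy^{-2}$ for all large $y$. Then $((t^n_j),f_n)$ converges in law to $((t_j),f)$, and
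\begin{equation}\label{tail}
\lim_{y\to\infty}\limsup_n\Ex\sum_{|t^n_j|>y}(t_j^n)^{-2}=0.
\end{equation}
Suppose also that $r_n(t,z)\to(t-z)^{-1}$ locally uniformly in $t$, and $|r_n(t,z)|\le c_z|t-z|^{-1}$. Then $f_n(z)I+\sum_jr_n(t^n_j,z)(b_j^*b_j-I)$, with independent $b_j$, converges to $F(z)$ in the sense of finite dimensional distributions, jointly with the above.
\end{lem}

\begin{proof}
The bound at one point makes $(f_n)$ tight. Let $g$ be a subsequential limit, taken jointly with the points. The representing measures converge vaguely, so $g(z)-g(\ii y)$ equals the first sum in \eqref{fF} plus $\gamma(z-\ii y)$ with some $\gamma\ge0$. By Fatou's lemma $g(\ii y)\to\ii\Gamma$ in probability. Hence $\gamma=0$ and $g=f$. The sum in \eqref{tail} is at most $2\IM f_n(\ii y)/y$, which gives \eqref{tail}. For large $y$ the same sum bounds, up to a constant, the conditional variance of the terms with $|t^n_j|>y$ in the last series. This proves the last claim.
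\end{proof}

Let $\alpha=\{a_1,\dots,a_\kappa\}$ and $A=\diag(a_k)$. For $z\in\Comp^+$ and $z_0\in\Comp^+\cup\Real$ put
$$
\Lambda(z_0)=z_0-A+\ii\Gamma,\qquad \omega(z_0)=I-2\ii\Gamma\Lambda(z_0)^{-1},\qquad S(z)=I-2\ii\Gamma(F(z)+\ii\Gamma)^{-1}.
$$
The matrices $S$ and $\omega$ are contractions. The matrix $\omega$ is diagonal, with entries $\omega_a=(z_0-a-\ii\Gamma)/(z_0-a+\ii\Gamma)$, and is unitary for real $z_0$. Subtracting $\omega$ from $S$ one obtains
\begin{equation}\label{fact}
A-z_0+F(z)=\Lambda(z_0)\big(S(z)-\omega(z_0)\big)\big(I-S(z)\big)^{-1}.
\end{equation}

\begin{prop}\label{inv}
\begin{itemize}
\item[(i)] The law of $(f,F)$ is invariant under real translations. For $y=\IM z>0$ we have $\Ex f(z)=\ii\Gamma$ and $\Ex|f(z)-\ii\Gamma|^2+\Ex\norm{F(z)-\ii\Gamma I}^2\le c(y^{-1}+y^{-2})$.
\item[(ii)] For a diagonal unitary $\Theta$ the function $\Theta S\Theta$ has the law of $S$.
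\item[(iii)] For $x\in\Real$ the pair $(\tilde f,\tilde F)$ defined by
$$
(A-x+F)^{-1}=|\Lambda(x)|^{-1}(A-x-\tilde F)|\Lambda(x)|^{-1},\qquad
\frac d{dz}\log\det(A-x+F)=f-\tilde f
$$
has the law of $(f,F)$.
\end{itemize}
\end{prop}

\begin{proof}
Let $U$ be an $n\times n$ matrix from the circular orthogonal ensemble in the real case, and a Haar unitary matrix in the complex case. Write its eigenvalues as $\exp(-2\ii\Gamma t^n_j/n)$ with $|t_j^n|\le\pi n/(2\Gamma)$. We use the following classical facts \cite{Fo,Ha}. The law of $U$ is invariant under $U\mapsto QUQ^\top$ for unitary $Q$. The matrix of eigenvectors can be taken Haar orthogonal, respectively Haar unitary, and independent of the eigenvalues. The points $t^n_j$ converge to the sine process, and $\Ex|\tr U^m|^2\le2m$ for $m\ge1$.

Put $\eta=\exp(2\ii\Gamma z/n)$. Let $f_n$ be the normalized trace and $F_n$ the upper left $\kappa\times\kappa$ block of $\ii\Gamma(I+\eta U)(I-\eta U)^{-1}$. This matrix has the eigenvalues $nr_n(t^n_j,z)$, where $r_n(t,z)=\frac\Gamma n\cot\frac{\Gamma(t-z)}n$. Rotation invariance gives $\Ex f_n=\ii\Gamma$ and
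$$
\Ex|f_n(z)-\ii\Gamma|^2=\frac{4\Gamma^2}{n^2}\sum_{m\ge1}|\eta|^{2m}\Ex|\tr U^m|^2\le\frac1{2y^2}.
$$
The first $\kappa$ rows of the matrix of eigenvectors can be realized as $(B^*B)^{-1/2}B^*$, where $B$ has rows $b_1,\dots,b_n$, and $B^*B/n\to I$. We apply Lemma \ref{crit} to the periodically continued points, with $r_n=0$ outside the basic period. As the $F_n$ are Nevanlinna functions, $(f_n,F_n)\to(f,F)$ in law. This gives (i); for $F$ note that $\Ex\sum_j|t_j-z|^{-2}=\Gamma/y$.

Define $S_n$ from $F_n$ as $S$ from $F$, and split $U$ into blocks of sizes $\kappa$ and $n-\kappa$. The Schur complement formula gives $S_n=\eta U_{11}+\eta^2U_{12}(I-\eta U_{22})^{-1}U_{21}$ and, for any $\kappa\times\kappa$ matrix $\omega$,
\begin{equation}\label{schur}
\det(\omega\oplus I-\eta U)=\det(I-\eta U_{22})\det(\omega-S_n).
\end{equation}
The matrix $\tilde U=(\Theta\oplus I)U(\Theta\oplus I)$ has the law of $U$ and produces $\tilde S_n=\Theta S_n\Theta$. This proves (ii).

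For (iii) take $z_0=x$ and $\Theta=\Lambda|\Lambda|^{-1}$, so that $\Theta^2=\omega^{-1}$. Let $\tilde f_n,\tilde F_n$ correspond to $\tilde U$. By \eqref{fact},
\begin{align*}
(A-x+F_n)^{-1}&=-\Lambda^{-1}+2\ii\Gamma\Lambda^{-1}(S_n-\omega)^{-1}\Lambda^{-1}\\
&=-\Lambda^{-1}-|\Lambda|^{-1}(\tilde F_n+\ii\Gamma)|\Lambda|^{-1},
\end{align*}
which is the first identity of (iii) for finite $n$. By \eqref{fact} and \eqref{schur}, $\det(A-x+F_n)$ is a constant multiple of $\det(I-\eta\tilde U)/\det(I-\eta U)$. Since $\frac d{dz}\log\det(I-\eta U)=\ii\Gamma-f_n$, the second identity holds as well. Now let $n\to\infty$.
\end{proof}

\begin{lem}\label{haar}
Let $K\in\Comp^{n\times n}$ be invertible and $M=K^*K$. Let $U$ be Haar unitary and $u$ uniform on the unit sphere of $\Comp^n$. Then
$$
\Ex\log|\det(I-UK)|=\frac n2\int_0^1\Ex\Big(u^*(M-I)\big(tI+(1-t)M\big)^{-1}u\Big)_+dt .
$$
\end{lem}

\begin{proof}
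By rotation invariance and Jensen's formula the left side is $\frac12\Ex\sum_i\log^+|\lambda_i|^2$, where the $\lambda_i$ are the eigenvalues of $UK$. They are almost surely simple, and correspond to the fixed points of $UK$ on the projective space. If $u$ is a unit eigenvector, then $|\lambda|^2=q:=u^*Mu$.

For a given $u$ the line spanned by $UKu$ is uniformly distributed. Conditionally on $u$ being a fixed point, the derivative there is $q^{-1/2}U'K_u$. Here $K_u:u^\perp\to(Ku)^\perp$ is the compression of $K$, and $U':(Ku)^\perp\to u^\perp$ is Haar unitary. The Kac--Rice formula yields, for $\psi\ge0$,
$$
\Ex\sum_i\psi(|\lambda_i|^2)=\Ex\Big[\psi(q)\,\big|\det(I-q^{-1/2}U'K_u)\big|^2\Big].
$$
Put $M_u=K_u^*K_u$ and let $e_m$ denote the elementary symmetric functions of the eigenvalues. By the orthogonality relations for exterior powers, the mean of the squared determinant over $U'$ is
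$$
\sum_{m=0}^{n-1}\binom{n-1}m^{-1}e_m(M_u/q)=n\int_0^\infty\frac{q\det(\sigma+M_u)}{(q+\sigma)^{n+1}}\,d\sigma .
$$
Let $R=(\sigma+M)^{-1}$. From $M_u\oplus0=M-Muu^*M/q$ we get $q\det(\sigma+M_u)=\det(\sigma+M)\,u^*MRu$. The function $\det(\sigma+M)(q+\sigma)^{-n}$ of $u$ is the density of $R^{1/2}v/\norm{R^{1/2}v}$, with $v$ uniform. Under this substitution $q+\sigma=1/h$, where $h(\sigma)=v^*Rv$, and $u^*MRu/(q+\sigma)=v^*MR^2v=(\sigma h)'$. Therefore
$$
\Ex\sum_i\psi(|\lambda_i|^2)=n\,\Ex\int_0^\infty\psi(q(\sigma))\,(\sigma h)'\,d\sigma,\qquad q(\sigma)=\frac1{h(\sigma)}-\sigma .
$$
The function $\log((1+\sigma)h)+(1-\sigma h)\log q$ has the derivative $\frac1{1+\sigma}-h-(\sigma h)'\log q$. It vanishes at $\sigma=0$, at $\sigma=\infty$ and wherever $q=1$. Integrating over the set $\{q>1\}=\{h<\frac1{1+\sigma}\}$ we find
$$
\int_0^\infty(\sigma h)'\log^+q\,d\sigma=\int_0^\infty\Big(\frac1{1+\sigma}-h\Big)_+d\sigma .
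$$
The substitution $t=\sigma/(1+\sigma)$ completes the proof.
\end{proof}

\begin{prop}\label{pot}
For $z=x+\ii y\in\Comp^+\setminus(\alpha+\ii\Gamma)$ write
$$
\Ex\log|\det(A-z+F(z))|=\sum_{a\in\alpha}\log|z-a+\ii\Gamma|+\Psi(z).
$$
Then $\sum_a\log|\omega_a(z)|\le\Psi(z)\le0$. In the complex case $\Psi(z)=J_\alpha(z)-2\Gamma y$.
\end{prop}

\begin{proof}
By Proposition \ref{inv}(ii) the law of $S=S(z)$ is invariant under multiplication by unimodular scalars. Jensen's formula gives $\Ex\log|\det(I-S)|=0$ and, with \eqref{fact} and $\omega=\omega(z)$,
\begin{equation}\label{Psi}
\Psi(z)=\Ex\log|\det(S-\omega)|=\log|\det\omega|+\Ex\sum_i\log^+|\lambda_i(\omega^{-1}S)|.
\end{equation}
This proves the lower bound. Again by Proposition \ref{inv}(ii), the middle expression does not change if we average over the phases of the $\omega_a$. By subharmonicity it is then nondecreasing in each $|\omega_a|$. It vanishes at $\omega=I$, which proves the upper bound.

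The last sum in \eqref{Psi} is a bounded continuous function of the contraction $S$. Hence $\Psi(z)=\lim_n\Ex\log|\det(S_n-\omega)|$. We have $\Ex\log|\det(I-\eta U_{22})|=0$ and $n\log|\eta|=-2\Gamma y$, so \eqref{schur} gives
$$
\Psi(z)=-2\Gamma y+\lim_n\Ex\log|\det(I-U^{-1}K)|,\qquad K=\eta^{-1}(\omega\oplus I).
$$
In the complex case apply Lemma \ref{haar} with $M=e^{4\Gamma y/n}(|\omega|^2\oplus I)$, and put $r^2=t(y+\Gamma)^2+(1-t)(y-\Gamma)^2$. The first $\kappa$ coordinates of $\sqrt n\,u$ become independent standard Gaussian variables, so
$$
n\,u^*(M-I)(tI+(1-t)M)^{-1}u\to4\Gamma y\,\big(1-V_\alpha(x,r)\big)
$$
in law. The left side is bounded above by a constant, and $2\Gamma y\,dt=r\,dr$. Bounded convergence shows that the limit above is $J_\alpha(z)$.
\end{proof}

\section{$H$--selfadjoint matrices}

Let $X$ be as in \eqref{X}. The matrix $T=HX$ is hermitian. Let $P_1,P_2$ be the projections onto $\Comp^\kappa$ and $\Comp^N$, and consider
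\begin{equation}\label{p}
\begin{split}
p_T(z_1,z_2)&=\det(T-z_1P_1-z_2P_2)\\
&=\pm\det(C-z_2)\det\big(A+z_1+B^*(C-z_2)^{-1}B\big).
\end{split}
\end{equation}
The eigenvalues of $X$ are the zeros of $z\mapsto p_T(-z,z)$. On this line there is no bound for the resolvent. We shall instead control $p_T$ by its Taylor coefficients at $\iota=(\ii,\ii)$, where the resolvent is a contraction.

For an entire function $p$ with $p(\iota)\ne0$ define its \emph{normalization} $D$ and two numbers $Y,\tau$ by
$$
D(\iota+\zeta)=\frac{p(\iota+\zeta)}{p(\iota)}e^{-\zeta\cdot\nabla\log p(\iota)},\quad
Y=-\IM(\partial_1+\partial_2)\log p(\iota),\quad \tau=-\partial_2\log p(\iota).
$$
The \emph{jet} of $p$ is the sequence formed by $Y$, $\tau$ and the Taylor coefficients of $\log p$ at $\iota$ of order at least two. It determines $D$. The \emph{slope} at a zero of $D$ is $\partial_1D/\partial_2D=\partial_1p/\partial_2p$.

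For $p=p_T$ put $G=(T-\ii)^{-1}$, $Z=\zeta_1P_1+\zeta_2P_2$ and $|\zeta|=\max_j|\zeta_j|$. Then $Y=\norm G_2^2$, where $\norm\cdot_2$ is the Hilbert--Schmidt norm, and $\tau=\tr GP_2$. The terms of order $m\ge2$ of $\log p_T$ form $-\frac1m\tr(GZ)^m$, so their coefficients are bounded by $Y$. For $|\zeta|\le\frac12$ the matrix $G_\zeta=(T-\ii-Z)^{-1}$ satisfies
\begin{equation}\label{G}
G_\zeta=G(I-ZG)^{-1}=(I-GZ)^{-1}G,\qquad \norm{G_\zeta}_2^2\le4Y,\qquad|\tr G_\zeta P_2-\tau|\le Y,
\end{equation}
and the two inverse factors have norm at most $2$.

\begin{lem}\label{det}
Let $D$ be the normalization of $p_T$. Then
\begin{equation}\label{carl}
|D(\iota+\zeta)|\le\exp(Y|\zeta|^2/2),\qquad\zeta\in\Comp^2 .
\end{equation}
A simple real eigenvalue $x$ of $X$ is of nonpositive type if and only if the slope at $(-x,x)$ belongs to $(1,\infty]$.
\end{lem}

\begin{proof}
We have $D(\iota+\zeta)=\prod_i(1-\mu_i)e^{\mu_i}$, where the $\mu_i$ are the eigenvalues of $GZ$. Since $|(1-\mu)e^\mu|\le e^{|\mu|^2/2}$ and $\sum|\mu_i|^2\le\norm{GZ}_2^2$, we get \eqref{carl}, which is Carleman's inequality.

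If $v$ is an eigenvector for $x$, then the adjugate of the hermitian matrix $T-xH$ is a nonzero multiple of $vv^*$. Hence the slope equals $\norm{P_1v}^2/\norm{P_2v}^2$. It differs from $1$ because $x$ is a simple zero of $p_T(-z,z)$.
\end{proof}

\section{Random $H$--selfadjoint matrices}

Let $X_N$ be of the form \eqref{X}, with blocks $A_N,B_N,C_N$, which are real in the real case. Fix $s>0$. We use the following assumptions.
\begin{itemize}
\item[(R0)] $C_N=(N/s)W_N$, where $W_N=N^{-1/2}[x_{ij}]$ is a Wigner matrix. The $x_{ij}$, $i\le j$, are independent copies of a real variable $\chi$ with mean zero, variance one and all moments finite, except that in the complex case $x_{ij}$ has for $i<j$ the law of $(\chi+\ii\chi')/\sqrt2$, with $\chi'$ an independent copy of $\chi$.
\item[(R1)] $B_N$ is independent of $C_N$. Its entries are independent copies of a variable $b$ with $\Ex b=0$, $\Ex|b|^2=1$ and all moments finite. In the complex case $\Ex b^2=0$.
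\item[(R2)] $A_N$ is a deterministic hermitian matrix of size $\kappa_N=O(N)$.
\item[(R3)] The real numbers $x_N$ satisfy $sx_N/N\to E\in(-2,2)$. With $\delta=-sE/2$, the spectrum $\alpha_N$ of $A_N-x_N+\delta$ converges to a configuration $\alpha$, in the sense that $\sum_{a\in\alpha_N}\frac{\varphi(a)}{1+a^2}\to\sum_{a\in\alpha}\frac{\varphi(a)}{1+a^2}$ for all bounded continuous $\varphi$.
\end{itemize}
We put $\Gamma=\frac s2\sqrt{4-E^2}$ and $T_N=H(X_N-x_N)$. Note that $\delta+\ii\Gamma=s\,m(E+\ii0)$, where $m$ is the Stieltjes transform of the semicircle law.

Two results on Wigner matrices are needed. First, the eigenvalues of $W_N$ near a given energy, rescaled by the local density, converge to the sine process, uniformly for energies in compact subsets of $(-2,2)$ \cite[Theorem 2.2]{BEYY}. Second, for each $q\ge1$ there is $c_q$ such that for $|u|\le2$, $c_q/N\le v\le1$ and $R=(W_N-u-\ii v)^{-1}$,
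\begin{equation}\label{law}
\Ex\big|N^{-1}\tr R-m(u+\ii v)\big|^q\le c_q(Nv)^{-q},
\end{equation}
and if moreover $v\ge N^{-1/2}$ and $N$ is large, then $\max_j\Ex|R_{jj}|^q\le c_q$. See \cite[Theorem 1.1, Lemma 4.1]{GNT}, restated in \cite[(1.4), Lemma 3.2]{GNTT}.

A \emph{test functional} $\Phi$ is a smooth, compactly supported function of finitely many coordinates of the jet, among them $Y$ and $\tau$. We write $\Phi(T)$ for its value at $p_T$. In the next two lemmas the constants may depend on $\Phi$. Both use the following remark. If $p_{T'}/p_T$ is a constant multiple of $1+\varrho(\zeta)$ at $\iota+\zeta$, with $|\varrho|\le\frac12$ for $|\zeta|\le\frac14$, then the coordinates of the two jets differ by bounded real-linear functionals of $\log(1+\varrho)$ on this polydisc.

\begin{lem}\label{gauss}
Assume {\rm(R0)--(R3)}. If $B_N$ is replaced by a standard Gaussian matrix, then $\Ex\Phi(T_N)$ changes by $o(1)$.
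\end{lem}

\begin{proof}
Let $\theta=N^{3/4}$ and $C=C_N-x_N$. In this proof $j$ runs over the indices of $C$ and $k$ over those of $A_N$. With $u=sx_N/N$ and $v=s\theta/N$ we have $\theta^2\norm{(C-\ii\theta)^{-1}e_j}^2=v\IM R_{jj}$. With probability tending to one this is at most $N^{-1/5}$ for all $j$. We fix such a $C$.

We interpolate as in \cite{KY}. Let each entry of $B(t)$ be, independently, Gaussian with probability $t$ and a copy of $b$ otherwise, and let $T$ be the corresponding hermitian matrix. Then
\begin{equation}\label{interp}
\frac d{dt}\Ex\Phi(T)=\sum_{j,k}\Ex\big[\Phi(T^{jk,g})-\Phi(T^{jk,b})\big],
\end{equation}
where the superscripts mean that the entry $(j,k)$ of $B(t)$ is replaced by a fresh Gaussian variable or a fresh copy of $b$. We have $\Ex\tr(B(t)^*B(t))^q\le c_qN^{q+1}$. Thus, outside an event whose probability decays faster than any power of $N$, $\norm{B(t)}\le\theta$ and all entries of $B(t)$ are at most $N^{1/100}$ in modulus. We discard that event. Changing one entry alters $G$ by a matrix of rank at most $2$ and norm at most $2$, hence alters $Y$ by at most $4$. So we may also assume $Y\le c$, since otherwise all terms vanish.

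Let $o_{jk}$, $d_j$, $d_k$ be the suprema over $|\zeta|\le\frac14$ of $|(G_\zeta)_{jk}|+|(G_\zeta)_{kj}|$, $|(G_\zeta)_{jj}|$, $|(G_\zeta)_{kk}|$. The square of such a supremum is at most a constant times the mean square over the torus $|\zeta_1|=|\zeta_2|=\frac12$. So \eqref{G} gives $\sum o_{jk}^2+\sum d_k^2\le c$. Let $\Pi$ be the spectral projection of $T$ for $[-\theta,\theta]$. By the spectral theorem and the resolvent identity,
$$
\norm{Ge_j}+\norm{\Pi e_j}\le3\theta\norm{(T-\ii\theta)^{-1}e_j}\le6\theta\norm{(C-\ii\theta)^{-1}e_j}\le6N^{-1/10}.
$$
By \eqref{G}, $o_{jk}\le4\norm{Ge_j}$ and $d_j\le2\norm{\Pi e_j}\norm{Ge_j}+2/\theta$. Hence $\sum d_j^2\le cN^{-1/5}$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{small}
\sum_{j,k}\big(o_{jk}^3+o_{jk}d_jd_k+d_j^2d_k^2\big)\le cN^{-1/10}.
\end{equation}

Let $T_h=T+he_je_k^*+\bar he_ke_j^*$. At $\iota+\zeta$ we have, with the entries of $G_\zeta$ on the right,
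$$
p_{T_h}/p_T=1+hG_{kj}+\bar hG_{jk}+|h|^2(G_{jk}G_{kj}-G_{jj}G_{kk}).
$$
Put $\varepsilon_1=|h|o_{jk}$ and $\varepsilon_2=|h|^2(o_{jk}^2+d_jd_k)$, and let $Q(h)$ be the quadratic Taylor polynomial of $h\mapsto\Phi(T_h)$ at $0$. If $\varepsilon_1+\varepsilon_2\le\frac12$, then Taylor's formula gives
$$
|\Phi(T_h)-Q(h)|\le c(\varepsilon_1^3+\varepsilon_1\varepsilon_2+\varepsilon_2^2).
$$
The same bound holds if $\varepsilon_1+\varepsilon_2>\frac12$, because $\Phi$ is bounded and $|Q(h)|\le c(1+\varepsilon_1^2+\varepsilon_2)$. The fresh variables are independent of $T$ and have the same moments up to order two, so $Q$ cancels in \eqref{interp}. By \eqref{small} what remains is $O(N^{4/100-1/10})$, uniformly in $t$.
\end{proof}

The next lemma shows that a distant eigenvalue of $A$ only shifts the spectrum of $C$.

\begin{lem}\label{far}
Let $A=\diag(a_l)$ and $C$ be deterministic, of any sizes, and let $B$ be standard Gaussian. Suppose that $|a_k|\ge2$, and let $T'$ be $T$ with the $k$-th row and column removed. Then
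$$
|\Ex\Phi(T)-\Ex\Phi(T'+a_k^{-1}P_2)|\le c\,a_k^{-2},
$$
where $c$ depends only on $\Phi$.
\end{lem}

\begin{proof}
Condition on $T'$, write $a=a_k$ and $T''=T'+a^{-1}P_2$, and let $g$ be the $k$-th column of $B$. Primes refer to $T'$. The matrix $G-G'\oplus0$ has rank one and norm at most $2$. This and \eqref{G}, applied to $T''$, show that $\Phi(T)=\Phi(T'')=0$ unless $Y'+|\tau'|\le c$. Assume this bound. For $|\zeta|\le\frac14$ we have at $\iota+\zeta$
$$
\frac{p_T}{p_{T'}}=-a(1+\varrho),\quad\varrho=\frac{\ii+\zeta_1+g^*G'_\zeta g}a,\qquad
\log\frac{p_{T''}}{p_{T'}}=\frac{\tr G'_\zeta P_2}a+O(a^{-2}).
$$
Let $\varepsilon=\sup_{|\zeta|\le1/4}|\varrho|$. Since $\Ex|g^*G'_\zeta g|^2\le|\tr G'_\zeta P_2|^2+2\norm{G'_\zeta}_2^2$, averaging over the torus as before gives $\Ex\varepsilon^2\le ca^{-2}$. There is a real-linear functional $\ell$ of norm at most $c$, depending only on $T'$, such that
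$$
\Phi(T)=\Phi(T')+\ell(\varrho)+O(\varepsilon^2),\qquad
\Phi(T'')=\Phi(T')+\ell(a^{-1}\tr G'_\zeta P_2)+O(a^{-2}).
$$
For $\varepsilon>\frac12$ the first formula holds because $\Phi$ is bounded. Finally $\Ex\varrho=(\ii+\zeta_1+\tr G'_\zeta P_2)/a$. The functional $\ell$ vanishes on constants and on real multiples of $\zeta_1$, since these do not enter the jet. The linear terms therefore have the same mean.
\end{proof}

We now construct the limit. Let $\xi$ be the entire function with $\xi'/\xi=-f$ and $\xi(\ii)=1$. For a finite configuration $\alpha$ and $A=\diag(\alpha)$ put
$$
p_\alpha(z_1,z_2)=\xi(z_2)\det\big(A+z_1+F(z_2)\big).
$$
This function is entire, because the residues of $F$ have rank one. Let $D_\alpha,Y_\alpha,\tau_\alpha$ be the objects attached to it.

\begin{lem}\label{mom}
For finite $\alpha$ we have $\Ex(Y_\alpha^2+|\tau_\alpha|^2)\le c(1+\norm\alpha)^2$. For $x$ in a bounded interval, $\Ex|\partial_1\log D_\alpha(-x,\ii)|\le c\norm\alpha$. The constants do not depend on $\alpha$.
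\end{lem}

\begin{proof}
By Proposition \ref{inv}(iii), $\partial_2\log p_\alpha(-x,\ii)=-\tilde f(\ii)$ and
$$
\partial_1\log p_\alpha(-x,\ii)=\sum_k\frac1{a_k-x+\ii\Gamma}-\sum_k\frac{\tilde F_{kk}(\ii)-\ii\Gamma}{(a_k-x)^2+\Gamma^2}.
$$
The functions $z_1\mapsto\partial_j\log p_\alpha(z_1,\ii)$ are rational and bounded in $\Comp^+$. Their values at $\ii$ are therefore the averages of their boundary values against the standard Cauchy law. By Minkowski's inequality and Proposition \ref{inv}(i), $\tau_\alpha$ has $L^2$ norm at most $c$, and $\partial_1\log p_\alpha(\iota)-\sum_k(a_k+\ii+\ii\Gamma)^{-1}$ has $L^2$ norm at most $c\norm\alpha$. The imaginary part of the last sum is $O(\norm\alpha)$, and so is its difference from $\sum_k(a_k-x+\ii\Gamma)^{-1}$. Both claims follow.
\end{proof}

\begin{prop}\label{conv}
For every configuration $\alpha$ the functions $D_{\alpha\cap[-L,L]}$ converge in law, as $L\to\infty$, to a random entire function $D_\alpha$. It satisfies \eqref{carl} with $\Ex Y^2\le c(1+\norm\alpha)^2$. Under {\rm(R0)--(R3)} the normalization $D_N$ of $p_{T_N}$ converges in law to $D_\alpha$.
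\end{prop}

\begin{proof}
Every pair $(\Gamma,\alpha)$ arises from some matrices satisfying (R0)--(R3), so we assume these conditions. By Lemma \ref{gauss} we may take $B_N$ Gaussian when computing $\Ex\Phi(T_N)$. Then we may take $A_N$ and $C_N$ diagonal.

Fix a large $L$ with $\pm L\notin\alpha$. Using Lemma \ref{far}, remove one by one the eigenvalues $a$ of $A_N-x_N$ with $|a+\delta|>L$. By (R3) the upper limit in $N$ of the total error tends to zero as $L\to\infty$. The removal replaces $C_N-x_N$ by $C_N-x_N'$, where $x_N'$ is deterministic and
$$
|x_N-x_N'|=\Big|\sum a^{-1}\Big|\le\Big(\kappa_N\sum a^{-2}\Big)^{1/2}=O(\sqrt N).
$$
Thus $sx_N'/N\to E$. By \cite{BEYY} and \eqref{law}, Lemma \ref{crit} applies to $\tr(C_N-x_N'-z)^{-1}-\delta$. If $B$ consists of the remaining columns, then this function and $B^*(C_N-x_N'-z)^{-1}B-\delta I$ converge jointly to $(f,F)$. By \eqref{p} the jet of the reduced matrix converges in law to the jet $\mathbf j_L$ of $e^{-\delta z_2}p_{\alpha\cap[-L,L]}$. The exponential factor affects only $\tau$. We have shown that
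$$
\lim_{L\to\infty}\limsup_N|\Ex\Phi(T_N)-\Ex\Phi(\mathbf j_L)|=0
$$
for every test functional. The jets $\mathbf j_L$ are tight by Lemma \ref{mom}. Hence they converge in law, and the jets of $p_{T_N}$ converge in law to the same limit.

By \eqref{carl} and Montel's theorem, convergence of the jets implies convergence of the normalized functions, and \eqref{carl} passes to the limit. We apply this first to the reduced matrices, then to $L\to\infty$ and to $T_N$. The bound on $\Ex Y^2$ follows from Lemma \ref{mom} and Fatou's lemma.
\end{proof}

\section{Main results}

We mark each eigenvalue of $X_N$ as nonreal, real of positive type, or real of nonpositive type. Recall the functions $V_\alpha$ and $J_\alpha$ from \eqref{VJ}.

\begin{thm}\label{local}
Assume {\rm(R0)--(R3)}. The marked eigenvalues of $X_N-x_N$ converge in law, in the vague topology, to a marked point process $\Xi(\Gamma,\alpha)$. Its law depends only on $\Gamma$, $\alpha$ and the symmetry class, and its real points are almost surely simple. Moreover:
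\begin{itemize}
\item[(i)] the real points of nonpositive and of positive type have, respectively, the intensities
$$
\frac\Gamma\pi\,\Ex\big(V_\alpha(x,\Gamma)-1\big)_+\,dx,\qquad\frac\Gamma\pi\,\Ex\big(1-V_\alpha(x,\Gamma)\big)_+\,dx;
$$
\item[(ii)] in the complex case the intensity measure of the points in $\Comp^+$ is $\frac1{2\pi}\Delta J_\alpha$, in the sense of distributions.
\end{itemize}
\end{thm}

\begin{proof}
Write $D=D_\alpha$ and $D^L=D_{\alpha\cap[-L,L]}$. The process $\Xi(\Gamma,\alpha)$ will consist of the zeros of $D(-z,z)$, a real zero being of nonpositive type if its slope exceeds $1$. By Hurwitz's theorem $D$ has no zeros in $\Comp^+\times\Comp^+$. Proposition \ref{inv}(i) and a passage to the limit give:
\begin{equation}\label{stat}
\text{for real $\theta$ the normalization of $D(z_1,z_2+\theta)$ has the law of $D$.}
\end{equation}

\emph{Step 1. The number of zeros.} Let $n(\theta)$ be the number of zeros of $z\mapsto D(-z,z+\theta)$ in a fixed disc. At $z=-\ii$ this function takes the value $g(\theta)=D(\ii,\theta-\ii)$. Jensen's formula and \eqref{carl} give $n(\theta)\le c(Y+|\log|g(\theta)||)$. The function $g$ is entire, $g(2\ii)=1$, and $\log|g|\le50Y$ for $|\theta-2\ii|\le10$. The Poisson--Jensen formula in this disc gives $\int_0^1\log^2|g(\theta)|\,d\theta\le cY^2$. By \eqref{stat},
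$$
\Ex\,n(0)^2=\Ex\int_0^1n(\theta)^2d\theta\le c(1+\norm\alpha)^2 .
$$
In particular $D(-z,z)\not\equiv0$ almost surely. The same bound holds for each $D^L$. Hence the mean counting measures of the zeros of $D^L(-z,z)$ converge vaguely to that of $D(-z,z)$, which we call $\mu_\alpha$.

\emph{Step 2. Zeros in the second variable.} By Lemma \ref{mom} the oscillation of $\log|D^L(-x,\ii)|$ on a bounded interval has a mean bounded uniformly in $L$. Since $D(\cdot,\ii)\not\equiv0$, a real zero of $D(\cdot,\ii)$ would force this oscillation to tend to infinity. So almost surely $D(-x,\cdot)\not\equiv0$ for all real $x$. By Hurwitz's theorem all zeros of these functions are real.

Fix $x\in\Real$. For finite $\alpha$ we have $\partial_2\log p_\alpha(-x,\cdot)=-\tilde f$, so the zeros of $D(-x,\cdot)$ form a sine process. The slope at such a zero is the residue of $\partial_1\log p_\alpha(-x,\cdot)=\tr(A-x+F)^{-1}$. By Proposition \ref{inv}(iii) and \eqref{fF}, the slopes are independent copies of $V_\alpha(x,\Gamma)$, independent of the zeros. Both statements extend to infinite $\alpha$. Indeed, the zeros of $D^L(-x,\cdot)$ converge to those of $D(-x,\cdot)$. These therefore form a sine process and are simple, and then the slopes converge too.

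\emph{Step 3. Real zeros.} Consider $\mathcal Z=\{(x,t)\in\Real^2:D(-x,t)=0\}$. By Step 2 and the Weierstrass preparation theorem, near each point of $\mathcal Z$ the function $D(-x,t)$ is a nonvanishing factor times a monic polynomial in $t$. Almost surely the discriminant of this polynomial is nonzero at all rational $x$, so its zeros are isolated. Apart from countably many points, $\mathcal Z$ is thus a countable union of analytic graphs $t=t(x)$ on which $\partial_2D\ne0$. The derivative $t'(x)$ is the slope.

By Sard's theorem, for almost every $\theta$ the line $t=x+\theta$ avoids the exceptional points and meets all the graphs transversally. By \eqref{stat} this holds almost surely for $\theta=0$. So the real zeros of $D(-z,z)$ are simple, with finite slopes different from $1$.

Let $n_-(\theta)$ count the points $(x,x+\theta)\in\mathcal Z$ with slope greater than $1$ and $x$ in a given interval $I$. The change of variables $\theta=t(x)-x$ on each graph gives
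$$
\int_0^1n_-(\theta)\,d\theta=\int_I\ \sum_{t(x)\in[x,x+1]}\big(t'(x)-1\big)_+\,dx .
$$
Taking expectations and using \eqref{stat} and Step 2 we get $\Ex\,n_-(0)=\frac\Gamma\pi\int_I\Ex(V_\alpha(x,\Gamma)-1)_+dx$. Slopes smaller than $1$ are treated in the same way. This proves (i).

\emph{Step 4. Convergence.} By Proposition \ref{conv} we may assume that $D_N\to D$ almost surely. By Hurwitz's theorem the eigenvalues of $X_N-x_N$ converge to the zeros of $D(-z,z)$. Near each real zero there is eventually exactly one eigenvalue. It is real, because the spectrum is symmetric with respect to $\Real$. Its slope converges, and by Lemma \ref{det} so does its mark.

\emph{Step 5. Nonreal zeros.} Let $\alpha$ be finite and $z=x+\ii y\notin\Real$. Since $\Ex f=\ii\Gamma$, we have $\Ex\log|\xi(z)|=\Gamma(|y|-1)$. Proposition \ref{pot} gives
$$
\Ex\log|p_\alpha(-z,z)|=\Gamma(|y|-1)+\sum_{a\in\alpha}\log\big|x-a+\ii(|y|+\Gamma)\big|+\Psi(x+\ii|y|).
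$$
This function is locally integrable, and by \eqref{carl} $\log|p_\alpha|$ is bounded above on compact sets by an integrable variable. By Fubini's theorem $2\pi\mu_\alpha$ is the Laplacian of this function. The first two terms are harmonic in $\Comp^+$, so (ii) holds for finite $\alpha$. It extends to all $\alpha$ by Step 1, because $J_{\alpha\cap[-L,L]}$ decreases to $J_\alpha$.
\end{proof}

The bounds on $\Psi$ and the last step give, in both symmetry classes and for $\varphi\in C_c^\infty(\Comp)$,
\begin{multline}\label{mass}
\Big|\int\varphi\,d\mu_\alpha-\frac\Gamma\pi\int_\Real\varphi(x)\Big(1+\sum_{a\in\alpha}\frac1{(a-x)^2+\Gamma^2}\Big)dx\Big|\\
\le\frac1{2\pi}\int_\Comp|\Delta\varphi|\sum_{a\in\alpha}\log\frac1{|\omega_a(x+\ii|y|)|}\,dx\,dy .
\end{multline}
By Step 1 this also holds for infinite $\alpha$. It will show that the local limits account for all but $o(N)$ eigenvalues.

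\begin{thm}\label{global}
Assume {\rm(R0)} and {\rm(R1)}. Let $A_N$ be a random hermitian matrix, independent of $(B_N,C_N)$, with $\kappa_N/N\to\varkappa<\infty$. Suppose that for almost every $E\in(-2,2)$ the spectrum of $A_N-NE/s$ converges in law, in the topology of {\rm(R3)}, to a stationary point process $\alpha_E$ of intensity $\nu(E)$, and that $\int_{-2}^2\nu(E)\,dE=s\varkappa$. Put $\Gamma=\Gamma(E)=\frac s2\sqrt{4-E^2}$. Then
$$
\frac1N\,\Ex\,\#\{\text{nonreal eigenvalues of }X_N\}\to\frac2{\pi s}\int_{-2}^2\Gamma\ \Ex\min\big(1,V_{\alpha_E}(0,\Gamma)\big)\,dE .
$$
In the complex case the mean counting measure of the points $(s\RE z/N,\IM z)$, where $z$ runs over the eigenvalues in $\Comp^+$, divided by $N$, converges weakly to $(2\pi s)^{-1}\partial_y^2\,\Ex J_{\alpha_E}(\ii y)\,dE\,dy$.
\end{thm}

\begin{proof}
Replacing $x_N$ by $x_N-\theta$ in Theorem \ref{local} shows that $\Xi(\Gamma,\alpha+\theta)$ has the law of $\Xi(\Gamma,\alpha)+\theta$. Hence $\Ex\mu_{\alpha_E}=dx\otimes\lambda_E(dy)$ for some measure $\lambda_E$. By stationarity,
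$$
\Ex\sum_{a\in\alpha_E}\log\frac1{|\omega_a(x+\ii y)|}=2\pi\nu(E)\min(y,\Gamma),\qquad y>0 .
$$
Take expectations in \eqref{mass} with $\varphi=\phi(x/L)\phi(y/L)$, where $\phi$ is a smooth cutoff function equal to $1$ near $0$. The right side stays bounded as $L\to\infty$. Dividing by $L$ we find $\lambda_E(\Real)=\Gamma/\pi+\nu(E)$. Write $V=V_{\alpha_E}(0,\Gamma)$, so that $\Ex V=\pi\nu(E)/\Gamma$. Theorem \ref{local}(i) gives $\lambda_E(\{0\})=\frac\Gamma\pi\Ex|V-1|$, and therefore
$$
\lambda_E(\Real\setminus\{0\})=\frac{2\Gamma}\pi\,\Ex\min(1,V).
$$

Regard $\Real^2$ as the topological disjoint union of $\{y=0\}$ and $\{y\ne0\}$. Let $\rho_N$ be $1/N$ times the mean counting measure of the points $(s\RE z/N,\IM z)$, for all eigenvalues $z$. Let $\rho=s^{-1}dE\,\lambda_E(dy)$ on $|E|<2$. For a continuous, compactly supported $\psi\ge0$, uniform continuity gives
$$
\int\psi\,d\rho_N=\frac1s\int_\Real\Ex\sum_{0<\RE z-NE/s<1}\psi(E,\IM z)\,dE+o(1).
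$$
For almost every $E\in(-2,2)$ we apply Theorem \ref{local} conditionally on $A_N$, using Skorokhod's representation. The shift by $\delta$ does not change the law of $\alpha_E$. Fatou's lemma yields $\liminf_N\int\psi\,d\rho_N\ge\int\psi\,d\rho$.

The total mass of $\rho_N$ is $(N+\kappa_N)/N\to1+\varkappa$. The total mass of $\rho$ is $s^{-1}\int(\Gamma/\pi+\nu)\,dE=1+\varkappa$ as well. Hence $\rho_N\to\rho$ weakly on the disjoint union. Both claims follow, the second by Theorem \ref{local}(ii).
\end{proof}

\section{Two instances}

We first keep $\kappa$ fixed. For $\kappa=1$ this is the matrix of \cite{W}, multiplied by $N/s$, with the variance parameter $s^2$ of that paper replaced by $s^2/N$.

\begin{thm}\label{fixed}
Assume {\rm(R0)--(R3)} with $\kappa_N=\kappa$ fixed and $\alpha$ consisting of $\kappa$ points.
\begin{itemize}
\item[(i)] The expected number of nonreal eigenvalues of $X_N$ converges to
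$$
\frac{2\Gamma}\pi\int_\Real\Ex\min\big(1,V_\alpha(x,\Gamma)\big)\,dx .
$$
\item[(ii)] In the complex case let $\kappa=1$ and $A_N=x_N$, and let $\beta_N$ be the eigenvalue of nonpositive type. Let $Z_t$ be a planar Brownian motion with $Z_0=s\,m(E+\ii0)$ and $\Ex|Z_t-Z_0|^2=t$, and let $t_0$ be its hitting time of $\Real$. Then $\beta_N-x_N$ converges in law to $Z_{\min(1,t_0)}$. The probability that the spectrum of $X_N$ is real converges to $\erfc\Gamma$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Subtract $x_N$ from $X_N$, call the blocks $A,B,C$, and put $F_N(z)=B^*(C-z)^{-1}B$. If $(v_1,v_2)$ is an eigenvector for $z$, then for $L>0$
$$
(A-z+F_N(\ii L))v_1=(z-\ii L)B^*(C-\ii L)^{-1}v_2 .
$$
Given $C$, the matrix $F_N(\ii L)$ has mean $\tr(C-\ii L)^{-1}I$, and its entries have variances at most $cL^{-1}\IM\tr(C-\ii L)^{-1}$. By \eqref{law} the event $\norm{F_N(\ii L)}\le L/4$ thus has probability close to one for large $L$, uniformly in large $N$. On this event $\norm{B^*(C-\ii L)^{-1}}^2=\norm{\IM F_N(\ii L)}/L\le\frac14$. If $z$ is of nonpositive type, we can take $\norm{v_2}\le\norm{v_1}$, and we obtain $|z|\le2\norm A+2L$.

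So the eigenvalues of nonpositive type are tight. By Theorem \ref{local} they converge in law with their marks, and the real ones are simple with probability tending to one. In that case the canonical form \cite{GLR} shows that their number and the number of eigenvalues in $\Comp^+$ add up to $\kappa$. These numbers are bounded. Hence the expected number of eigenvalues in $\Comp^+$ tends to $\kappa-\frac\Gamma\pi\int\Ex(V_\alpha(x,\Gamma)-1)_+dx$. It remains to note that $\kappa=\frac\Gamma\pi\int\Ex V_\alpha(x,\Gamma)\,dx$.

(ii) Here $\alpha=\{\delta\}$ and $Z_0=\delta+\ii\Gamma$. The variable $|g|^2$ is exponential, so for $q>0$
\begin{equation}\label{exp}
\Ex\big(|g|^2/q-1\big)_+=\frac{e^{-q}}q,\qquad\Ex\big(1-|g|^2/q\big)_+=1-\frac{1-e^{-q}}q .
\end{equation}
Therefore
$$
J_\alpha(z)=2\Gamma y-\frac12\int_{|z-Z_0|^2}^{|z-\bar Z_0|^2}\frac{1-e^{-q}}q\,dq .
$$
By Theorem \ref{local} the limit law of $\beta_N-x_N$ has the densities
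$$
\frac1\pi\Big(e^{-|z-Z_0|^2}-e^{-|z-\bar Z_0|^2}\Big)\quad\text{on }\Comp^+,\qquad
\frac{\Gamma\,e^{-|x-Z_0|^2}}{\pi|x-Z_0|^2}\quad\text{on }\Real .
$$
By the reflection principle the first is the density of $Z_1$ on $\{t_0>1\}$. The pair $(t_0,Z_{t_0})$ has the density $\Gamma\pi^{-1}t^{-2}e^{-|x-Z_0|^2/t}$, and integration over $0<t\le1$ gives the second. Finally $P(t_0\le1)=\erfc\Gamma$.
\end{proof}

In the second instance both diagonal blocks are Wigner matrices. Let $A_N=(\ell N/s)W'_{\kappa_N}$, where $0<\ell\le1$, $\kappa_N/N\to\varkappa\in(0,\infty)$, and $W'_{\kappa_N}$ is a Wigner matrix as in (R0), independent of $(B_N,C_N)$. Put
$$
\Gamma_+(E)=\frac s2\sqrt{4-E^2},\qquad\Gamma_-(E)=\frac{\varkappa s}{2\ell}\sqrt{(4-E^2/\ell^2)_+}\,.
$$

\begin{thm}\label{two}
Assume {\rm(R0)} and {\rm(R1)}, and let $A_N$ be as above. Then Theorem \ref{global} applies, with $\alpha_E$ the sine process of intensity $\Gamma_-(E)/\pi$. In the complex case
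$$
\frac1N\,\Ex\,\#\{\text{nonreal eigenvalues of }X_N\}\to\frac1{\pi s}\int_{-2}^2\int_{|\Gamma_+-\Gamma_-|}^{\Gamma_++\Gamma_-}\erf(u)\,du\,dE ,
$$
and the limiting measure of the points $(E,y)=(s\RE z/N,\IM z)$ with $y>0$ has the density
\begin{multline*}
\frac1{4\pi s}\Big(\erf(y+\Gamma_+-\Gamma_-)+\erf(y-\Gamma_++\Gamma_-)\\
-\erf(y+\Gamma_++\Gamma_-)-\erf(y-\Gamma_+-\Gamma_-)\Big).
\end{multline*}
\end{thm}

\begin{proof}
For $|E|<2\ell$ the required convergence of the spectrum of $A_N$ follows from \cite{BEYY}, \eqref{law} and \eqref{tail}. For $|E|>2\ell$ the limit is empty, because $\norm{W'_{\kappa_N}}\to2$ in probability. Moreover $\int\Gamma_-\,dE=\pi s\varkappa$. So Theorem \ref{global} applies.

Consider the complex case with $\Gamma_->0$. Let $F$ be the scalar function \eqref{fF} with the parameter $\Gamma_-$. Then $rV_{\alpha_E}(0,r)$ has the law of $\IM F(\ii r)$, and we need
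$$
h(r)=\Ex\min\big(r,\IM F(\ii r)\big).
$$
The law of $\IM F$ is known in physics \cite{EP}, but $h$ can be read off from Proposition \ref{pot}. With $\kappa=1$ and \eqref{exp}, that proposition gives for real $a\neq0$
$$
\Ex\log|a-\ii r+F(\ii r)|=\log|a+\ii(r-\Gamma_-)|+\int_{|r-\Gamma_-|}^{r+\Gamma_-}\frac{u\,e^{-a^2-u^2}}{a^2+u^2}\,du .
$$
Add the identities for $a$ and $-a$, subtract $2\log a$ and integrate over $a>0$. We use the absolutely convergent integrals
$$
\int_0^\infty\log|1-w^2/a^2|\,da=\pi|\IM w|,\qquad\int_\Real\frac{u\,e^{-a^2-u^2}}{a^2+u^2}\,da=\pi\erfc u .
$$
Fubini's theorem applies since $\Ex|F(\ii r)|<\infty$. We obtain
$$
\Ex|\IM F(\ii r)-r|=|r-\Gamma_-|+\int_{|r-\Gamma_-|}^{r+\Gamma_-}\erfc(u)\,du .
$$
As $\Ex\IM F=\Gamma_-$ and $\erf$ is odd, this means that $h(r)=\frac12\int_{r-\Gamma_-}^{r+\Gamma_-}\erf(u)\,du$. The integrand in Theorem \ref{global} is $h(\Gamma_+)$, which proves the first formula.

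The expression for $h$ is odd in $r$, so
$$
\Ex J_{\alpha_E}(\ii y)=\int_{|y-\Gamma_+|}^{y+\Gamma_+}(r-h(r))\,dr=2\Gamma_+y-\int_{y-\Gamma_+}^{y+\Gamma_+}h(r)\,dr .
$$
Its second derivative is $h'(y-\Gamma_+)-h'(y+\Gamma_+)$, which gives the density.
\end{proof}

The two extremes of the formula have a simple meaning. Let $\nu_\pm=\Gamma_\pm/\pi$ be the level densities. For small $\Gamma_\pm$ the density of nonreal pairs is asymptotic to $2\sqrt\pi\,\nu_+\nu_-=4\,\Ex|g|\,\nu_+\nu_-$. This is the density of pairs of levels, one from each block, whose distance is less than twice the modulus of a Gaussian coupling. For large $\Gamma_\pm$ it is asymptotic to $\min(\nu_+,\nu_-)$, the local form of Pontryagin's bound.

\begin{thebibliography}{99}

\bibitem{AW} M. Aizenman, S. Warzel, On the ubiquity of the Cauchy distribution in spectral problems, \emph{Probab. Theory Related Fields} 163 (2015), 61--87.

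\bibitem{BS} C. Birchall, H. Schomerus, Random-matrix theory of amplifying and absorbing resonators with $\mathcal{PT}$ or $\mathcal{PTT}'$ symmetry, arXiv:1208.2575.

\bibitem{Bo} E. Bogomolny, Modification of the Porter--Thomas distribution by rank-one interaction, \emph{Phys. Rev. Lett.} 118 (2017), 022501.

\bibitem{BEYY} P. Bourgade, L. Erd\H{o}s, H.-T. Yau, J. Yin, Fixed energy universality for generalized Wigner matrices, \emph{Comm. Pure Appl. Math.} 69 (2016), 1815--1881.

\bibitem{Br} P. W. Brouwer, Generalized circular ensemble of scattering matrices for a chaotic cavity with nonideal leads, \emph{Phys. Rev. B} 51 (1995), 16878.

\bibitem{DS} J.-P. Dedieu, M. Shub, On random and mean exponents for unitarily invariant probability measures on $\mathrm{GL}_n(\Comp)$, \emph{Ast\'erisque} 287 (2003), 1--18.

\bibitem{EP} K. B. Efetov, V. N. Prigodin, Local density of states distribution and NMR in small metallic particles, \emph{Phys. Rev. Lett.} 70 (1993), 1315.

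\bibitem{FR} J. Feinberg, R. Riser, Pseudo-hermitian random matrix models: general formalism, arXiv:2109.09221.

\bibitem{Fo} P. J. Forrester, \emph{Log-Gases and Random Matrices}, Princeton University Press, 2010.

\bibitem{FKS} Y. V. Fyodorov, B. A. Khoruzhenko, H.-J. Sommers, Almost-Hermitian random matrices: eigenvalue density in the complex plane, \emph{Phys. Lett. A} 226 (1997), 46--52.

\bibitem{FS} Y. V. Fyodorov, H.-J. Sommers, Statistics of resonance poles, phase shifts and time delays in quantum chaotic scattering, \emph{J. Math. Phys.} 38 (1997), 1918--1981.

\bibitem{GLR} I. Gohberg, P. Lancaster, L. Rodman, \emph{Indefinite Linear Algebra and Applications}, Birkh\"auser, 2005.

\bibitem{GNT} F. G\"otze, A. Naumov, A. Tikhomirov, Local semicircle law under moment conditions. Part I: The Stieltjes transform, arXiv:1510.07350.

\bibitem{GNTT} F. G\"otze, A. Naumov, A. Tikhomirov, D. Timushev, On the local semicircular law for Wigner ensembles, \emph{Bernoulli} 24 (2018), 2358--2400; arXiv:1602.03073.

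\bibitem{HL} U. Haagerup, F. Larsen, Brown's spectral distribution measure for $R$-diagonal elements in finite von Neumann algebras, \emph{J. Funct. Anal.} 176 (2000), 331--367.

\bibitem{Ha} F. Haake, M. Ku\'s, H.-J. Sommers, H. Schomerus, K. \.Zyczkowski, Secular determinants of random unitary matrices, \emph{J. Phys. A} 29 (1996), 3641--3658.

\bibitem{KVZ} M. Kieburg, J. J. M. Verbaarschot, S. Zafeiropoulos, Spectral properties of the Wilson Dirac operator and random matrix theory, arXiv:1307.7251.

\bibitem{KY} A. Knowles, J. Yin, Anisotropic local laws for random matrices, \emph{Probab. Theory Related Fields} 169 (2017), 257--352.

\bibitem{NV} J. Najnudel, B. Vir\'ag, The bead process for beta ensembles, \emph{Probab. Theory Related Fields} 179 (2021), 589--647.

\bibitem{PW} P. Pagacz, M. Wojtylak, On the spectral properties of a class of $H$-selfadjoint random matrices and the underlying combinatorics, arXiv:1310.2122.

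\bibitem{V} \emph{Random-matrix theory of vortex stability in a chaotic Bose--Einstein condensate}, preprint, December 2026, arXiv:2612.36945.

\bibitem{WF} Y. Wei, Y. V. Fyodorov, On the mean density of complex eigenvalues for an ensemble of random matrices with prescribed singular values, \emph{J. Phys. A} 41 (2008), 502001.

\bibitem{W} M. Wojtylak, On a class of $H$-selfadjoint random matrices with one eigenvalue of nonpositive type, arXiv:1206.5739.

\end{thebibliography}

\end{document}
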